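# Output-Sensitive Methods for the Minimum Maximal Flow Problem

Claude

*Autonomous unpublished manuscript*

**Abstract.** The minimum maximal flow problem asks for the least value of a flow that cannot be increased on any arc without being decreased on another. The outer approximation method of Yamamoto and Zenke finds the optimal value in finitely many iterations, because the number $K$ of maximal flows that are vertices of the flow polytope is finite. We give a method whose total work is polynomial in $K$. For any network with $n$ arcs and positive real capacities, it lists these vertices and returns an optimal solution in $O(n^5K^4)$ operations, with no nondegeneracy assumption. A second method needs $O(n^4N)$ operations and polynomial space, where $N$ is the number of cuts that some flow saturates. Both $K$ and $N$ can be exponential. We exhibit networks with $K=2$ and $N\le4$ on which the outer approximation method takes exponential time.

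*Key words and phrases.* Minimum maximal flow, optimization over the efficient set, vertex enumeration, degeneracy, reverse search.

## 1. Introduction

Let a directed network be given, with a source $s$, a sink $t$, $m$ inner nodes and a set $E$ of $n$ arcs. Arc $h$ leaves $\partial^+h$, enters $\partial^-h$ and has a real capacity $c_h>0$. No node is isolated, so $m\le 2n$. With $A$ denoting the incidence matrix of the inner nodes, the *feasible flows* form the polytope

$$X=\{\,x\in\mathbb R^n\mid Ax=0,\ 0\le x\le c\,\}.$$

We write $X_V$ for its vertex set and $dx$ for the *value* of $x$, the net flow out of $s$. A flow $x\in X$ is *maximal* when $y\in X$ and $y\ge x$ imply $y=x$. Let $X_M$ be the set of maximal flows. The *minimum maximal flow problem* is

$$(mmF)\qquad \min\ dx\quad\text{s.t.}\quad x\in X_M .$$

Its optimal value measures how badly a network may perform when flow, once sent, cannot be withdrawn. The problem is NP-hard. The set $X_M$ is the efficient set for maximizing all $n$ coordinates at once, so we call a vertex or an edge of $X$ *efficient* if it lies in $X_M$. We put

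$$K=|X_M\cap X_V|.$$

The problem is due to Shi-Yamamoto [13]. Methods combining local search and global optimization were given by Gotoh-Thoai-Yamamoto [5] and Shigeno-Takahashi-Yamamoto [14], a D.C. algorithm by Muu-Thuy [9], and a mixed integer programming approach, successful on large test instances, by Lu-Mizuno-Shi [8]. Yamamoto-Zenke [16, Theorem 4.16] proved that their outer approximation (OA) method finds the optimal value in finitely many iterations when the capacities are integers and there is no $t$-$s$-path. Their proof rests on the finiteness of $K$. It gives no bound on the work, and the method need not return an optimal solution.

Replacing "finite" by "polynomial in $K$" is difficult because of degeneracy. Pivoting methods for efficient vertices, such as Ecker-Kouada [4], must cope with vertices that have exponentially many bases and edges. Provan [11] listed all vertices of a network polyhedron in time polynomial in their number, but $|X_V|$ can be exponential when $K=2$. The output-sensitive bounds of Bökler-Mutzel [3] require a fixed number of criteria, whereas we have $n$. For general polyhedra, vertex enumeration is NP-hard by Khachiyan-Boros-Borys-Elbassioni-Gurvich [6]. We know of no earlier method for $(mmF)$ whose work is polynomial in $n$ and $K$.

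Our aim is to give such a method. It lists the efficient vertices, and hence finds an optimal solution, in $O(n^5K^4)$ operations (Theorem 4.1). The key is that every efficient edge can be recovered from at most three efficient vertices and an induced cycle of an auxiliary digraph. For networks with large $K$ we add a method that takes $O(n^4N)$ operations, where $N\le2^m$ counts the cuts that some flow saturates (Theorem 4.5). Neither method needs integer capacities or the absence of $t$-$s$-paths.

Section 2 collects known facts on $X$ and $X_M$. Section 3 proves the structure theorem for efficient edges. Section 4 presents the two methods and compares them with the OA method. The last section shows that the enumeration becomes NP-hard after one linear equation is added to $X$.

Throughout, paths and cycles are directed and repeat no node unless stated otherwise. A path may have length zero, and a loop is a cycle. An *operation* is an addition, a subtraction, a comparison or a bookkeeping step. The symbol $\triangle$ denotes symmetric difference, and $a^+=\max\{a,0\}$.

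## 2. Maximal Flows and the Efficient Set

### 2.1. Unsaturated Arcs and Connectedness.

Let $G$ be the digraph obtained by identifying $s$ with $t$. Then $X$ consists of the circulations of $G$ between $0$ and $c$. An arc set is *acyclic* if it contains no cycle of $G$. For $x\in X$ and $H\subseteq E$ let

$$U(x)=\{\,h\mid x_h<c_h\,\},\qquad X(H)=\{\,x\in X\mid U(x)\subseteq H\,\}.$$

**Lemma 2.1.** *A flow $x\in X$ is maximal if and only if $U(x)$ is acyclic.*

*Proof:* Flow can be added along any cycle in $U(x)$. Conversely, if $y\in X$, $y\ge x$ and $y\ne x$, then the support of the circulation $y-x$ lies in $U(x)$ and contains a cycle. □

Thus $X_M$ is the union of the faces $X(H)$ with $H$ acyclic, and some efficient vertex solves $(mmF)$. We use the following form of the connectedness of the efficient set.

**Theorem 2.2.** (e.g. Steuer [15]; see also Naccache [10]) *The efficient vertices and efficient edges form a connected graph.*

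### 2.2. Vertices and Edges.

An arc $h$ is *empty*, *free* or *saturated* at $x$ according as $x_h=0$, $0<x_h<c_h$ or $x_h=c_h$. A feasible flow is a vertex exactly when its free arcs form an undirected forest in $G$ (see Ahuja-Magnanti-Orlin [1]).

For a vertex $x$, form the digraph $\Gamma(x)$ from $G$ by contracting the free arcs and reversing the saturated arcs. Arcs keep their names, and a node of $G$ also stands for the contracted node containing it. For $H\supseteq U(x)$, let $\Gamma(x,H)$ be the spanning subgraph of $\Gamma(x)$ formed by the arcs that belong to $H$.

A cycle $Z$ of $\Gamma(x)$ extends uniquely, by free arcs, to an undirected cycle of $G$. Let $x^Z$ be the flow obtained by pushing as much as possible around it in the direction of $Z$. Part (i) of the next lemma is the standard description of edges used by Provan [11].

**Lemma 2.3.** *Let $x\in X_V$.*

*(i) The map $Z\mapsto[x,x^Z]$ is a bijection from the cycles of $\Gamma(x)$ to the edges of $X$ at $x$. The midpoint $y$ of this edge has $U(y)=U(x)\cup Z$. In particular, the edge is efficient if and only if $U(x)\cup Z$ is acyclic.*

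*(ii) If $Z_1,\dots,Z_r$ are node-disjoint cycles of $\Gamma(x)$, then $x'=x+\sum_i(x^{Z_i}-x)$ is a vertex of $X$, and $U(x)\cup U(x')=U(x)\cup Z_1\cup\dots\cup Z_r$.*

*Proof:* See Appendix. □

**Remark 2.4.** One efficient vertex can be found in $O(n^2)$ operations. Start from $x=0$. While $U(x)$ contains a cycle, push flow along it until an arc is saturated. Then, while the free arcs contain an undirected cycle, push flow along it until an arc is no longer free. Each stage has at most $n$ rounds, and $U(x)$ never grows.

## 3. Generation of Efficient Edges

The digraph $\Gamma(x)$ may have exponentially many cycles of which only a few give efficient edges. This section shows how to produce the efficient ones without examining the others.

### 3.1. Candidates.

An ordered triple $(x,x',x'')$ of efficient vertices, not necessarily distinct, is *admissible* if

$$H=U(x)\cup U(x')\cup U(x'')$$

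is acyclic. Fix such a triple, and write $a\leadsto b$ when $\Gamma(x,H)$ has a path from $a$ to $b$.

**Lemma 3.1.** *If $H$ contains a path of $G$ from $a$ to $b$, then $a\leadsto b$.*

*Proof:* It suffices to show $\partial^+h\leadsto\partial^-h$ for $h\in H$. This is clear if $h$ is empty or free at $x$. Let $h$ be saturated at $x$ and, say, $h\in U(x')$. The numbers $|x'_g-x_g|$, for the arcs $g$ that are not free at $x$, form a nonnegative circulation of $\Gamma(x)$. It vanishes outside $H$ and is positive on $h$. Hence the reversed arc $h$ lies on a cycle of $\Gamma(x,H)$, and the rest of this cycle leads from $\partial^+h$ to $\partial^-h$. □

Every $f\notin H$ is saturated at $x$, so in $\Gamma(x)$ it runs from $\partial^-f$ to $\partial^+f$. Define a digraph $\Lambda$ with node set $E\setminus H$, loops allowed, by

$$f\to g\iff\partial^+f\leadsto\partial^-g .$$

A sequence $Y=(f_1,\dots,f_\ell)$ of $\ell\ge1$ distinct nodes of $\Lambda$ is a *candidate* if it satisfies the following conditions, where $f_0=f_\ell$ and $f_{\ell+1}=f_1$.

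- **(a)** $f_i\to f_{i+1}$ for $i=1,\dots,\ell$.
- **(b)** Every other arc $f_i\to f_j$ of $\Lambda$ with $1\le i,j\le\ell$ has $1<j\le i<\ell$.
- **(c)** $H$ contains no path of $G$ from $\partial^-f_1$ to $\partial^+f_\ell$.

A candidate is *induced* if the arcs in (a) are the only arcs of $\Lambda$ among its members. We also write $Y$ for the set of its members.

**Lemma 3.2.** *Let $Y$ be a candidate.*

*(i) $H\cup Y$ is acyclic.*

*(ii) One can find in $O(n^2)$ operations a cycle $Z(Y)$ of $\Gamma(x,H\cup Y)$ that passes through $f_1,\dots,f_\ell$ in this order.*

*(iii) If $Y$ is induced, every cycle of $\Gamma(x,H\cup Y)$ through $f_1$ passes through $f_1,\dots,f_\ell$ in this order.*

*Proof:* (i) Suppose $H\cup Y$ contains a cycle of $G$. It meets $Y$ because $H$ is acyclic. Let $f_j$ be the member of $Y$ on it with the least index, and let $f_i$ be the next member of $Y$ along it. Then $j\le i$, and $H$ contains a path from $\partial^-f_j$ to $\partial^+f_i$. By (a) and Lemma 3.1,

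$$\partial^+f_{j-1}\leadsto\partial^-f_j\leadsto\partial^+f_i\leadsto\partial^-f_{i+1},$$

that is, $f_{j-1}\to f_{i+1}$. By (c) we have $(j,i)\ne(1,\ell)$, so this arc is not one of those in (a). If $j=1$, it leaves $f_\ell$. If $i=\ell$, it enters $f_1$. Otherwise it leads from a smaller index to a larger one. Each case contradicts (b).

(ii) For each $i$, take a path $Q_i$ of $\Gamma(x,H)$ from $\partial^+f_i$ to $\partial^-f_{i+1}$. If $Q_i$ and $Q_j$ with $i<j$ shared a node, we would have $f_i\to f_{j+1}$. This arc is not in (a), and it either enters $f_1$ or leads to a larger index, contrary to (b). Hence $f_1,Q_1,\dots,f_\ell,Q_\ell$ is a cycle.

(iii) If $g$ is the next member of $Y$ after $f_i$ on such a cycle, then $f_i\to g$. Hence $g=f_{i+1}$. □

The next lemma uses backtracking with an extension test, as in Read-Tarjan [12].

**Lemma 3.3.** *The candidates can be listed without repetition, with $O(n^4)$ operations before the first, between consecutive ones, and after the last.*

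*Proof:* We construct $\Lambda$ and test the sequences of length one directly. For $\ell\ge2$, take in turn each pair $(f,g)$ of distinct nodes without loops such that $g\to f$ and (c) holds with $f_1=f$, $f_\ell=g$. Delete every node $h\notin\{f,g\}$ with $g\to h$ or $h\to f$. The candidates from $f$ to $g$ are exactly the remaining $f$-$g$-paths that have no *shortcut*, i.e., no arc $f_i\to f_j$ with $j>i+1$.

Let $(f_1,\dots,f_i)$ be a path from $f$ without a shortcut. Delete $f_1,\dots,f_{i-1}$ and all their out-neighbors except $f_i$. The path extends to a candidate ending at $g$ if and only if $g$ survives and is reachable from $f_i$. Necessity is clear, and a shortest path to $g$ gives an extension.

This test costs $O(n^2)$. A depth-first search that enters only extendable paths has depth at most $n$ and makes at most $n$ tests at each path. The pairs $(f,g)$ without a candidate cost $O(n^4)$ in total. □

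### 3.2. Decomposition of an Efficient Edge.

By Lemmas 2.3 and 3.2, candidates yield only efficient edges. The following theorem is the converse that we need.

**Theorem 3.4.** *Let $[x,x^Z]$ be an efficient edge such that $Z$ contains an arc saturated at $x$, and let $H^*=U(x)\cup Z$. Then there are an arc $f\in Z$ saturated at $x$ and vertices $x',x''$ of $X(H^*\setminus\{f\})$ such that the admissible triple $(x,x',x'')$ has an induced candidate $Y\subseteq Z$ with $H\cup Y=H^*$.*

*Proof:* Let $\Gamma^*=\Gamma(x,H^*)$ and $W=Z\setminus U(x)$. Thus $W$ is the set of arcs of $\Gamma^*$ saturated at $x$.

(choice of $f$) For $g\in W$, let $Y(g)$ be the set of $h\in W$ such that every cycle of $\Gamma^*$ through $h$ contains $g$. Then $g\in Y(g)$, and $h\in Y(g)$ implies $Y(h)\subseteq Y(g)$. Choose $f$ so that $Y=Y(f)$ is minimal under inclusion. Then $Y(g)=Y$ for all $g\in Y$, and therefore

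$$\text{a cycle of }\Gamma^*\text{ that meets }Y\text{ contains all of }Y.\tag{3.1}$$

Moreover, $W\setminus Y$ consists of the arcs of $W$ that lie on a cycle of $\Gamma^*-f$.

(construction of $x'$ and $x''$) Let $z_0,\dots,z_q$ be the nodes of the path $Z-f$, in order. For $i<j$, call $[i,j]$ a *span* if $\Gamma^*-f$ has a *return path* from $z_j$ to $z_i$, meaning a path with no intermediate node on $Z$. The span *covers* the arcs of $Z-f$ between $z_i$ and $z_j$. These arcs and the return path form a cycle of $\Gamma^*-f$. A return path uses no arc of $Z$, and hence no arc of $W$.

Conversely, suppose the arc of $Z-f$ from $z_p$ to $z_{p+1}$ lies on a cycle of $\Gamma^*-f$. Follow this cycle from $z_{p+1}$ to $z_p$. Between two successive visits to $Z$, it passes from an index greater than $p$ to an index at most $p$. So the arc is covered by a span. Consequently the covered arcs of $W$ are exactly those of $W\setminus Y$.

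Among the spans that are maximal under inclusion, choose a minimal family that covers all covered arcs. No member contains another, so we may number them $[i_1,j_1],\dots,[i_r,j_r]$ with

$$i_1<\dots<i_r,\qquad j_1<\dots<j_r .$$

Fix a return path for each member, and let $Z_1,\dots,Z_r$ be the resulting cycles. We make two observations.

First, $j_a<i_{a+2}$. Otherwise spans $a$ and $a+2$ would cover all arcs of span $a+1$, and the family would not be minimal.

Second, for $a<b$ the return paths of spans $a$ and $b$ share no intermediate node. Otherwise their union would contain a return path from $z_{j_b}$ to $z_{i_a}$. Then $[i_a,j_b]$ would be a span that properly contains the maximal span $[i_a,j_a]$.

Hence the cycles $Z_a$ with odd $a$ are node-disjoint, and so are those with even $a$. Let $x'$ and $x''$ be the vertices that Lemma 2.3(ii) gives for these two families, an empty family giving $x$. Then

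$$H=U(x)\cup U(x')\cup U(x'')=U(x)\cup(W\setminus Y)=H^*\setminus Y .$$

Since $H^*$ is acyclic and $f\in Y$, the triple is admissible and $x',x''\in X(H^*\setminus\{f\})$.

(the candidate) Number the arcs of $Y$ as $f_1,\dots,f_\ell$ along $Z$. The parts of $Z$ between them lie in $\Gamma(x,H)$, so (a) holds.

Suppose $f_i\to f_j$ with $f_j\ne f_{i+1}$. Follow $Z$ from $f_j$ through $f_i$, and return to the start of $f_j$ within $\Gamma(x,H)$. This closed walk contains $f_j$ and avoids $f_{i+1}$. It therefore includes a cycle that violates (3.1). So the arcs in (a) are the only arcs of $\Lambda$ on $Y$, and (b) holds for every cyclic shift of the numbering.

Finally, if $H$ contained a path of $G$ from $\partial^-f_{i+1}$ to $\partial^+f_i$ for every $i$, these paths and $Y$ would form a closed walk of $G$ in the acyclic set $H^*$. Hence (c) holds after a cyclic shift. □

## 4. Enumeration Methods for $(mmF)$

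### 4.1. Vertex Closure Method.

The vertex closure (VC) method keeps a list $L=(x^1,x^2,\dots)$ of efficient vertices and enlarges it until it is closed under the constructions of Section 3. Producing new maximal solutions from known ones is a familiar scheme for independence systems (see Lawler-Lenstra-Rinnooy Kan [7]). Here we must combine three known solutions at a time. To *record* a vertex means to append it to $L$ unless it is already there.

/\*\* VC method for $(mmF)$ \*\*/

⟨0⟩ (initialization) Find an efficient vertex $x^1$ by Remark 2.4. Set $L:=(x^1)$ and $k:=1$.

⟨$k$⟩ (iteration $k$)

- ⟨$k1$⟩ (cycles of empty arcs) With $x=x^k$, record $x^Z$ for every cycle $Z$ of $\Gamma(x,U(x))$.
- ⟨$k2$⟩ (triples) Take in turn each admissible triple $(x,x',x'')$ of members of $\{x^1,\dots,x^k\}$ in which $x^k$ occurs. For each of its candidates $Y$, as soon as it is found:
  - ⟨$k2.1$⟩ Record $x^{Z(Y)}$.
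  - ⟨$k2.2$⟩ If $Y$ is induced, record $x^Z$ for every cycle $Z$ of $\Gamma(x,H\cup Y)$ through $f_1$.
- ⟨$k3$⟩ (termination) If $L$ has exactly $k$ members, stop and return one of least value. Otherwise set $k:=k+1$ and go to ⟨$k$⟩.

The cycles through a given arc are listed by backtracking with a reachability test, at $O(n^3)$ operations per cycle. In Step $k1$ we do this for each arc in turn and then delete that arc. Each vertex is recorded as soon as its cycle is found.

**Theorem 4.1.** *The VC method stops after $K$ iterations and $O(n^5K^4)$ operations, with $L=X_M\cap X_V$ and an optimal solution of $(mmF)$. More precisely, for every $j\ge1$ it stops or finds $j+1$ efficient vertices within $O(n^5j^4)$ operations.*

*Proof:* (correctness) By Lemmas 2.3(i) and 3.2(i), every recorded vertex is efficient. So the method stops, and by then it has treated every member and every admissible triple of the final list $L$.

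Suppose $L$ misses an efficient vertex. By Theorem 2.2 there is an efficient edge $[x,x^Z]$ with $x\in L$ and $x^Z\notin L$. Choose one for which $H^*=U(x)\cup Z$ has the fewest arcs. By Step $k1$, the cycle $Z$ contains an arc saturated at $x$. Take $f,x',x''$ and $Y$ from Theorem 3.4.

The face $X(H^*\setminus\{f\})$ contains $x$. Each of its edges is efficient and has fewer than $|H^*|$ unsaturated arcs at its midpoint. By the choice of $H^*$, none of these edges joins a member of $L$ to a nonmember. The graph of a polytope is connected, so all vertices of this face are in $L$, including $x'$ and $x''$. The triple $(x,x',x'')$ was therefore treated, and Step $k2.2$ recorded $x^Z$. This is a contradiction. Thus $L=X_M\cap X_V$, and its best member solves $(mmF)$.

(complexity) Consider the period during which $|L|\le j$. A vertex is determined by which arcs are empty, free and saturated, so $|L|\le3^n$. With a balanced search tree, recording a vertex thus costs $O(n^2)$ operations.

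Distinct cycles of $\Gamma(x)$ give distinct vertices $x^Z$. So for each $x$ at most $j$ distinct cycles are generated in this period, and Step $k1$ costs $O(n^3j^2)$ in total.

At most $j^3$ triples are begun. Fix one of them. By Lemma 3.2(ii) and (iii), a cycle generated from $Y$, together with the arc $f_1$, determines $Y$: read the arcs outside $H$ along the cycle, starting at $f_1$. Each cycle is therefore generated at most $2n$ times. Every candidate generates a cycle in Step $k2.1$, so the triple yields $O(nj)$ candidates and cycles. By Lemma 3.3 it costs $O(n^5j)$ operations. Summing over the triples gives $O(n^5j^4)$, and $j=K$ gives the total. □

**Remark 4.2.** The objective is used only in the last step. The same list therefore minimizes any linear or quasiconcave function over $X_M$ with $K$ evaluations. Theorem 4.1 also lets us decide in polynomial time whether a given list of $j$ distinct efficient vertices is complete.

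### 4.2. Cut Pivoting Method.

In this subsection $s$ and $t$ are kept distinct. A *cut* is a node set $S$ with $s\in S$ and $t\notin S$. Let $F(S)$ be the face of $X$ on which all arcs leaving $S$ are saturated. Call $S$ *saturable* if $F(S)\ne\emptyset$, and let $N\le2^m$ be the number of saturable cuts. Testing saturability and optimizing $dx$ over $F(S)$ are flow problems with lower bounds, solvable in $O(n^3)$ operations [1].

**Lemma 4.3.** *Every maximal flow lies in some $F(S)$. From any $x\in F(S)$, a maximal flow of value at most $dx$ can be found in $O(n^2)$ operations.*

*Proof:* For a maximal flow, take as $S$ the nodes reachable from $s$ along unsaturated arcs. For $x\in F(S)$, apply the first stage of Remark 2.4 starting from $x$. There is no unsaturated $s$-$t$-path, so each push follows a cycle of the network or a $t$-$s$-path. Neither increases the value. □

We list the saturable cuts by the reverse search of Avis-Fukuda [2]. Fix a minimum cut $S^*$, and let $\phi^*$ be the maximum flow value. For a saturable cut $S$, put $\phi(S)=\max\{dx\mid x\in F(S)\}$. By a fixed deterministic rule, compute a maximizer and push flow along unsaturated cycles of the network until none remains. Call the result $x(S)$. It lies in $F(S)$ and has value $\phi(S)$.

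Let $R(S)\subseteq S$ be the set of nodes reachable from $s$ along arcs of $U(x(S))$, and define

$$T(S)=\begin{cases}R(S)&\text{if }\phi(S)<\phi^*,\\ S^*&\text{if }\phi(S)=\phi^*.\end{cases}$$

**Lemma 4.4.** *If $S\ne S^*$ is saturable, there is a node $v\in S\triangle T(S)$ with $x(S)\in F(S\triangle\{v\})$.*

*Proof:* Write $x=x(S)$ and $T=T(S)$. We have $x\in F(T)$, either by the definition of $R(S)$ or because a maximum flow saturates $S^*$.

We claim that $T\ne S$. Otherwise $dx<\phi^*$ and $R(S)=S$. Take an augmenting path for $x$, and let $u$ be its last node in $S$. Replace its part up to $u$ by a path of unsaturated arcs within $S$. The new augmenting path leaves $S$ once and never returns. Since the arcs leaving $S$ are saturated, it leaves backwards along an arc entering $S$. Augmenting thus increases the value within $F(S)$, a contradiction.

No unsaturated arc leaves $S$ or $T$, and the unsaturated arcs contain no cycle. If $S\setminus T\ne\emptyset$, choose $v\in S\setminus T$ that is entered by no unsaturated arc from $S\setminus T$. None enters $v$ from $T$ either, so $x\in F(S\setminus\{v\})$. Otherwise $S\subsetneq T$. Choose $v\in T\setminus S$ from which no unsaturated arc leads to $T\setminus S$. All unsaturated arcs from $v$ then end in $S$, so $x\in F(S\cup\{v\})$. □

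Define the *parent* of $S$ as $\pi(S)=S\triangle\{v\}$, where $v$ is the first such node in a fixed order. The cut pivoting (CP) method is as follows.

/\*\* CP method for $(mmF)$ \*\*/

⟨0⟩ (initialization) Compute $\phi^*$ and $S^*$, put $S^*$ on a stack, and set $k:=1$.

⟨$k$⟩ (iteration $k$) Remove the top cut $S$ from the stack.

- ⟨$k1$⟩ (update) Minimize $dx$ over $F(S)$, and keep the best flow $\bar x$ found so far.
- ⟨$k2$⟩ (pivoting) For each inner node $v$, put $S'=S\triangle\{v\}$ on the stack if $S'$ is saturable, $S'\ne S^*$ and $\pi(S')=S$.
- ⟨$k3$⟩ (termination) If the stack is empty, make $\bar x$ maximal by Lemma 4.3, return it and stop. Otherwise set $k:=k+1$ and go to ⟨$k$⟩.

**Theorem 4.5.** *The CP method returns an optimal solution of $(mmF)$ after $N$ iterations and $O(n^4N)$ operations, using polynomial space.*

*Proof:* By Lemma 4.4, $\pi(S)$ is saturable and $\phi(\pi(S))\ge\phi(S)$. While $\phi(S)<\phi^*$, passing to the parent decreases $|S|$. Once $\phi(S)=\phi^*$, it preserves this equality and decreases $|S\triangle S^*|$. The parent relation therefore makes the saturable cuts a tree with root $S^*$ and depth at most $2m$.

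The method visits each cut of this tree once, in depth-first order, with $O(m^2+1)$ cuts on the stack. Each iteration solves $O(m+1)$ flow problems. Optimality follows from Lemma 4.3. □

Running the two methods alternately gives the following bound.

**Corollary 4.6.** *An optimal solution of $(mmF)$ can be found in $O(\min\{n^5K^4,\ n^4N\})$ operations.*

Neither term dominates the other. A single path with unit capacities has $K=1$ and $N=2^m$. An arc $(s,v)$ of capacity $q$ followed by $2q$ parallel unit arcs $(v,t)$ has $N=1$ and $K=\binom{2q}{q}$.

### 4.3. Comparison with the Outer Approximation Method.

We show that the OA method itself satisfies no such bound. We need the following facts from [16, Section 4]. Let $e$ be the row vector of ones and

$$\bar g(v)=\max\{\,ey-n\,e\tau\mid y\in X,\ y+\tau\ge v,\ \tau\ge0\,\}-ev .$$

The method maintains the vertex set of a polytope $P\subseteq\mathbb R^n_+$. This polytope is defined by inequalities valid for $X$ and by inequalities $dx\le d\bar x$ for incumbents $\bar x$. Every incumbent has value greater than the optimal value minus one, by [16, Lemma 4.10] and the choice of the tolerance. The method stops only when the initial vertex has no efficient neighbor, when $d\bar x=0$, or when $\bar g>0$ at all vertices of $P$.

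**Theorem 4.7.** *For each $q\ge1$ there is an acyclic network with integer capacities, $m=2q+2$, $n=q^2+2q+4$, $K=2$ and $N\le4$, on which the last polytope of the OA method has at least $2^{q^2}/(q^2+1)^5$ vertices.*

*Proof:* For $1\le i,j\le q$, take arcs $(s,u_i)$ and $(w_j,t)$ of capacity $q+1$, and let $B$ be the set of $q^2$ unit arcs $(u_i,w_j)$. Add unit arcs $(s,p)$, $(p,t)$, $(p,p')$ and $(p',t)$.

No flow saturates an arc of capacity $q+1$. A saturable cut thus contains every $u_i$ and no $w_j$, so $N\le4$. A flow is maximal exactly when it saturates $B$ and $(s,p)$. Hence $X_M$ is one edge of $X$, and the optimal value is $q^2+1$.

It follows that the OA method stops by its third rule, and that its last polytope $P$ contains $\{x\in X\mid dx\le q^2\}$. Every vertex $v$ of $P$ satisfies

$$0<\bar g(v)\le ec-n\sum_h(v_h-c_h)^+ .$$

Since $ec=3q^2+2q+4<3n$, we obtain $\sum_h(v_h-c_h)^+<3$.

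For each $J\subseteq B$, the polytope $P$ contains a flow equal to one on $J$ and zero on $B\setminus J$. Some vertex $v$ of $P$ therefore has $\sum_{J}v_h-\sum_{B\setminus J}v_h\ge|J|$, whence

$$\sum_{h\in J}(1-v_h)^++\sum_{h\in B\setminus J}v_h\le\sum_{h\in J}(v_h-1)^+<3 .$$

So $J$ differs from $\{h\in B\mid v_h>1/2\}$ in at most five arcs. One vertex can thus serve at most $(q^2+1)^5$ of the $2^{q^2}$ sets $J$. □

## 5. Conclusion and Further Works

We have replaced finite termination with the optimal value by an optimal solution in time polynomial in $n$ and $\min\{K,N\}$. The enumeration depends on the pure network structure. This follows by adapting the polyhedral argument of [6], where it is proved NP-complete to decide whether a given list of negative cycles in a digraph with integer arc weights omits a negative cycle.

**Proposition 5.1.** *Let $X'$ be the intersection of $X$ with one given hyperplane, all data being integers. It is NP-hard to decide whether a given list omits a vertex of $X'$ that is maximal in $X'$.*

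*Proof:* Take a digraph with weights $w$, and delete the arcs that lie on no cycle. Split one node into $s$ and $t$, so that the digraph becomes $G$. Let $c$ be a positive integer circulation, obtained by summing one cycle through each arc. Put

$$X'=\{x\in X\mid w(c-x)=-1\},\qquad Q=\{y\ge0\mid Ay=0,\ wy=-1\}.$$

The map $y=c-x$ takes $X'$ onto $\{y\in Q\mid y\le c\}$ and reverses the order.

The vertices of $Q$ are the incidence vectors of the negative cycles $C$, divided by $|w(C)|$. They are minimal in $Q$ and are at most $c$. Every minimal point of $\{y\in Q\mid y\le c\}$ is minimal in $Q$. It is then a convex combination of vertices of $Q$, because the recession cone of $Q$ lies in $\mathbb R^n_+$. Hence the maximal vertices of $X'$ correspond exactly to the negative cycles. □

The VC method stores all $K$ vertices, and we do not know whether the exponent four can be lowered or whether polynomial space suffices. We have not tested either method numerically, and a comparison with the approach of [8] remains to be made.

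## Appendix

**Proof of Lemma 2.3.** (i) The feasible directions at $x$ are the circulations $\xi$ of $G$ that are nonnegative on empty arcs and nonpositive on saturated arcs. Delete the free coordinates of $\xi$ and change the signs of the saturated ones. The result is a nonnegative circulation of $\Gamma(x)$. Since the free arcs form a forest, every such circulation comes from exactly one $\xi$.

The two cones are thus linearly isomorphic. The extreme rays of the first are the directions of the edges at $x$, and those of the second are the cycles of $\Gamma(x)$. This gives the bijection. An arc saturated at $x$ is unsaturated at $x^Z$ exactly when it lies on $Z$. So the midpoint $y$ has $U(y)=U(x)\cup U(x^Z)=U(x)\cup Z$. The whole edge lies in $X(U(y))$, and Lemma 2.1 applies.

(ii) Fix at its value in $x$ every arc that is neither free nor on one of the $Z_i$. This defines a face of $X$. By the isomorphism above, its points have the form $x+\sum_i\theta_i(x^{Z_i}-x)$ with $\theta_i\ge0$. The cycles pass through different trees of the forest, so the vectors $x^{Z_i}-x$ have disjoint supports. The face is therefore the box $0\le\theta_i\le1$, and $x'$ is one of its corners. The formula for $U(x)\cup U(x')$ follows as in (i). □
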